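# A GAUSS-SEIDEL METHOD FOR MARKOV CONTROL PROBLEMS WITH WORK BOUNDED BY THE DESCENT TIME OF THE OPTIMAL CHAIN

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner proved that, for optimal control problems on Markov chains with non-negative costs, Gauss-Seidel iteration started from zero is at least as fast as Jacobi iteration. We show that a much larger gain can be guaranteed when the iteration selects the states to be updated. Let there be $N$ states, with optimal costs in a known interval $[0,M]$, and let $0<\varepsilon\le M/2$. Let $\tau$ be the number of steps after which the optimal cost, observed along one optimal chain, stays below its initial value, except with probability $\varepsilon^2/(2N^2M^2)$. Given any integer $m\ge\tau$, our method attains accuracy $\varepsilon$ with at most $18m\ln(3NM/\varepsilon)$ updates of each state. No absorption or causality condition is placed on the non-optimal controls.

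In the worst case, no sequence of updates from the same initial vector improves on this by more than the logarithmic factor. There are problems for which the method uses $O(\ln^2N)$ updates per state, while Gauss-Seidel sweeps, however ordered, need a number proportional to $N$. Under an exponential drift condition with known constants, a second method saves a logarithm. It is applied to difference equations for degenerate elliptic problems with positive running cost and a uniformly Lipschitz discrete solution.

---

Monotone difference approximations to the possibly degenerate boundary value problem

$$\sum_{i,j}a_{ij}(x)\frac{\partial^2V}{\partial x_i\partial x_j}+\min_u\Big\{\sum_if_i(x,u)\frac{\partial V}{\partial x_i}+k(x,u)\Big\}=0\ \text{ in }D,\qquad V=B\ \text{ on }\partial D,\tag{*}$$

are the optimality equations of controlled Markov chains. The main theorem of Kushner's report [1] (Theorem 2 there) treats such equations under conditions which force absorption for every policy. It shows that the Jacobi and Gauss-Seidel iterations both converge. It also shows that, for non-negative costs and a zero initial vector, each Gauss-Seidel iterate lies between the Jacobi iterate and the solution. It does not estimate the gain. Convergence was later established for essentially arbitrary orders of updating [2], and practical rules for choosing the order were proposed in [3], [4], [5].

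The closest quantitative results are of two kinds. First, suppose that some optimal policy is *consistently improving*, which means that each of its transitions leads to a state of smaller optimal cost. Then a version of Dijkstra's method finds the solution in one pass [6], [7]. Sufficient conditions for this property are given in [8], [9]. One uphill transition destroys it.

Second, for discretized eikonal equations which lack the property, Mirebeau and Mansour [10] gave a narrow band method of complexity $O(N\ln^2(N/\varepsilon))$. Mirebeau and Mouheb [11] gave a quasi-linear method with an adaptive band, which also covers Hamilton-Jacobi-Isaacs equations. Both analyses rest on a contraction property of the scheme in exponential (Kruzhkov) coordinates.

Our main result, Theorem 2, needs no such structure. It applies whenever bounds on the solution are known and one optimal policy is absorbed. The work is bounded by a *descent time*, which depends only on the optimal chain and on the ranking of the states by optimal cost. The descent time equals one for a consistently improving policy. It never exceeds the largest mean absorption time by more than a logarithmic factor. Thus, up to logarithms, one procedure gives the bound for Dijkstra's method, the usual bound for value iteration, and a bound for all the cases between them. Unlike the comparison in [1], the result concerns an iteration started above the solution.

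Part I defines the descent time. Part II contains the application to (*) and the lower bounds. Part III treats an exponential drift condition, and Part IV the general problem.

## I. Controlled Markov Chains and Their Descent Times.

The states are $0,1,\dots,N$, and state $0$ is absorbing and free of cost. Vectors are indexed by $1,\dots,N$, and are compared componentwise. The transition probabilities $p_{ij}(u)$ and the costs $K(i,u)$ are continuous on a compact set $U$ of controls. The costs may have either sign. Put

$$T_i(Y)=\min_{u\in U}\Big\{K(i,u)+\sum_{j=1}^Np_{ij}(u)Y_j\Big\}.$$

Throughout the paper, $C$ is a vector and $M,\varepsilon$ are known numbers with

$$C=T(C),\qquad 0\le C_i\le M,\qquad 0<\varepsilon\le M/2.\tag{1}$$

We set $C_0=0$. Under the hypotheses of [1], $C$ is the unique fixed point of $T$ and is the optimal cost.

An *update* of state $i$ replaces $Y_i$ by $T_i(Y)$, or by $\min\{Y_i,T_i(Y)\}$. A *sweep* makes the replacement $Y_i\leftarrow T_i(Y)$ once for every state, in some order. The Gauss-Seidel method of [1] repeats a fixed sweep.

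Fix a policy $\pi=(u_1,\dots,u_N)$ which attains the minima in $T(C)$. It enters the analysis only, and the procedures do not know it. Write $p_{ij}=p_{ij}(u_i)$ and $P=\{p_{ij}\}_{i,j\ge1}$. Let $X_n$ be the corresponding chain, and $\Pr_i$ its law when $X_0=i$.

The map $T$ is monotone, so updates preserve the inequality $Y\ge C$. Using the control $u_i$ in $T_i(Y)$ gives $T(Y)\le C+P(Y-C)$. The row sums of $P$ are at most one. Hence, for any number $s\ge0$,

$$T_i(Y)\le C_i+s+(Pz)_i,\qquad\text{where } z_j=(Y_j-C_j-s)^+.\tag{2}$$

For $0<\delta<1$, the *descent time* $\tau(\delta)$ is the least integer $m\ge1$ such that

$$\Pr\nolimits_i\{X_n\ne0\text{ and }C_{X_n}\ge C_i\text{ for some }n\ge m\}\le\delta,\qquad i=1,\dots,N.\tag{3}$$

If $\pi$ is consistently improving, then $\tau(\delta)=1$. If all the mean absorption times under $\pi$ are at most $H$, the chain survives $\lceil2H\rceil$ steps with probability at most $1/2$. Therefore

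$$\tau(\delta)\le\lceil2H\rceil\,\lceil\log_2(1/\delta)\rceil.\tag{4}$$

In particular, $\tau(\delta)$ is finite under the hypotheses of [1]. Conversely, if $\tau(\delta)$ is finite, no state other than $0$ is recurrent, and $P^n\to0$.

A convenient way to estimate $\tau$ is through the *exponential drift condition*: for some $\kappa>0$ and $0<\theta\le1/2$,

$$\sum_{j=1}^Np_{ij}e^{\kappa C_j}\le(1-2\theta)e^{\kappa C_i},\qquad i=1,\dots,N.\tag{5}$$

The following estimates are standard.

**Lemma 1.** (a) *If (5) holds, then $\tau(\delta)\le\lceil(2\theta)^{-1}\ln(1/\delta)\rceil$.*

(b) *Let $0<K_0\le b$. Suppose that, for each $i$ with $p_{i0}<1$, we have $K(i,u_i)\ge K_0$, and $|C_j-C_i|\le b$ for all $j\ge0$ with $p_{ij}>0$. Then (5) holds with $\kappa=K_0/b^2$ and $\theta=K_0^2/(6b^2)$.*

**Proof.** (a) Let $S_n=\exp(\kappa C_{X_n})$ before absorption, and $S_n=0$ afterwards. This is a non-negative supermartingale, and $E_iS_m\le(1-2\theta)^me^{\kappa C_i}$. By the maximal inequality, the probability in (3) is at most $(1-2\theta)^m$.

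(b) If $p_{i0}=1$, the left side of (5) vanishes. Otherwise $\Delta=C_{X_1}-C_i$ lies in $[-b,b]$ and has mean $-K(i,u_i)$. Hoeffding's inequality [12], $Ee^{\kappa\Delta}\le\exp(\kappa E\Delta+\kappa^2b^2/2)$, gives $E_ie^{\kappa\Delta}\le\exp(-K_0^2/2b^2)$. Now use $e^{-y}\le1-2y/3$ for $0\le y\le1/2$. Q.E.D.

## II. Difference Equations, and Limits on Iterative Methods.

We first illustrate the two bounds which are proved in Parts III and IV. Under (5), Theorem 1 gives accuracy $\varepsilon$ with at most

$$1+\theta^{-1}\ln(2t^*M/\varepsilon),\qquad t^*=\lceil\log_2(2Me^{\kappa M}/\varepsilon)\rceil,\tag{6}$$

updates of each state. In general, Theorem 2 gives accuracy $\varepsilon$ with at most

$$18\,\tau(\delta)\ln(3NM/\varepsilon),\qquad\delta=\varepsilon^2/(2N^2M^2),\tag{7}$$

updates of each state, when its parameter is set to $\tau(\delta)$.

**Example 1.** Take a grid of $N$ points with spacing $h$ in $d$ dimensions. At an interior point, a monotone scheme for (*) of the kind constructed in [1] reads

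$$\min_u\Big\{\sum_y\lambda(x,y,u)[V(y)-V(x)]+k(x,u)\Big\}=0,\qquad\lambda\ge0,\tag{8}$$

where $y$ runs over the $3^d-1$ adjacent points. Suppose that

$$\sum_y\lambda(x,y,u)\le\Lambda=A(a+h)/h^2,$$

where $a$ measures the size of the diffusion coefficients and $A$ is a constant. Put $p_{xy}=\lambda/\Lambda$ and $K=k/\Lambda$, and assign the remaining probability to $p_{xx}$. At boundary points put $p_{x0}=1$ and $K=B(x)$. The scheme is then $V=T(V)$.

Assume that $k\ge k_0>0$, that $0\le V\le M$, and that

$$|V(y)-V(x)|\le Lh\quad\text{for adjacent }x,y,\tag{9}$$

with known constants independent of $h$. Lemma 1(b) applies with $K_0=k_0/\Lambda$ and $b=Lh$. It gives

$$\theta^{-1}=6(AL/k_0)^2(1+a/h)^2,\qquad\kappa=\frac{k_0}{AL^2(a+h)}.$$

An update changes at most $3^d$ of the numbers $T_x(Y)$. By (6), for $h,\varepsilon\le1/2$, the scheme is therefore solved to accuracy $\varepsilon$ with

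$$O\Big(N(1+a/h)^2\ln\frac1{h\varepsilon}\Big)\tag{10}$$

minimizations over $u$. When $a=O(h)$, this has one logarithm fewer than the bound of [10], although the hypotheses are not the same.

Here is a family for which the assumptions can be verified. Let $D$ be the unit cube, with $1/h$ an integer. Let $B=0$ and $k=1$, and let $U\subset R^d$ contain the unit vectors $\pm e_r$. For non-zero $\nu\in\{-1,0,1\}^d$, choose constants $\sigma_\nu=\sigma_{-\nu}\ge0$ with sum at most $a$. Let $\lambda(x,x+h\nu,u)=\sigma_\nu/h^2$, increased by $(u\cdot\nu)^+/h$ when $\nu=\pm e_r$. The drift is $u$. The diffusion matrix $\frac12\sum\sigma_\nu\nu\nu'$ may be singular.

The controls $-e_r$ and $e_r$ show that the functions $x_r$ and $1-x_r$ satisfy $T(F)\le F$. Hence the Jacobi iterates $V_n$ started from zero increase to a solution $V$, and $0\le V_n(x)\le\operatorname{dist}(x,\partial D)$. Consequently $|V_n(x+h\nu)-V_n(x)|\le h$ if one of the two points is on the boundary. For two interior points the same inequality follows by induction on $n$, since their equations have the same coefficients. Thus we may take $L=M=1$.

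In this family $V_n\le n/\Lambda$. So the Jacobi method from zero needs at least $\Lambda(\max V-\varepsilon)$ iterations, where $\Lambda$ is of order $(a+h)/h^2$. The corresponding factor in (10) is $(a+h)^2/h^2$. The gain is for small diffusion, and none is claimed for fixed $a>0$.

**Example 2.** We show that no ordering of sweeps can attain (6) or (7). Let $N\ge3$, and let there be one control. From $i<N$ the chain moves to $i-1$ with probability $3/4$, and to $i+1$ otherwise. From $N$ it moves to $N-1$. This chain satisfies the conditions of [1]. Suppose that the initial errors $Y_i-C_i$ have one sign and modulus at least one. We claim that *after $n\le(N-1)/8$ sweeps, in arbitrary and possibly different orders, the error at $N$ has modulus at least $1/16$.*

We use the path interpretation of the iteration (cf. [1], [3]). Each update replaces the error at $i$ by the mean of the errors at its successors. Assign to $X_0=N$ the last update of $N$. Assign to $X_{r+1}$ the last update of that state which precedes the update assigned to $X_r$. Say that the path *fails* if it reaches a non-zero state for which no such update exists. By repeated substitution, the final error at $N$ is the expectation of the initial error at the point of failure, counted as zero on paths which do not fail. Its modulus is thus at least the probability of failure.

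Let $J$ be the number of states $1\le i<N$ whose first visit is followed at once by the loop $i\to i+1\to i$. These loops occupy disjoint time intervals. The number of the assigned sweep never increases along the path. It decreases across each loop, since a sweep updates $i$ only once. Thus the path fails if $J\ge n$. Now $J\le N-1$ and $EJ\ge3(N-1)/16$. Hence $\Pr\{J\ge(N-1)/8\}\ge1/16$, which proves the claim.

First choose $K(i)=1/2$ for $i<N$, and $K(N)=1$. Then $C_i=i$, and the claim applies to the initial vectors $0$ and $M=2N$. Lemma 1 gives $\kappa=1/2$, $\theta=1/24$ and $\tau(\delta)\le\lceil12\ln(1/\delta)\rceil$. For $\varepsilon=1/20$, the bounds (6) and (7) are $O(\ln N)$ and $O(\ln^2N)$, whereas more than $(N-1)/8$ sweeps are needed.

Next choose $K(i)=i-1$ for $i<N$, and $K(N)=2N-1$. Then $C_i=i^2$, and we take $M=2N^2$. The ranking of the states is unchanged, so $\tau$ is unchanged and (7) is still $O(\ln^2N)$. But (5) at state $N-1$ forces $\kappa\le(\ln4)/(2N-1)$, and (5) at state $2$ forces $2\theta\le3\kappa$. So $\theta=O(1/N)$. The descent time can therefore be small when no useful exponential drift condition holds.

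**Example 3.** We show that (6) and (7) are nearly best possible in the worst case. Let $N$ be even, and group the states in pairs. Each state moves to its partner with probability $p$, and to $0$ otherwise. Let $K=(1-p)M/2$, so that $C_i=M/2$. Start from $Y=0$ or $Y=M$. An update multiplies the smaller of the two error moduli in a pair by a factor of at least $p$. Hence *any* sequence of updates which attains accuracy $\varepsilon$ has length at least

$$\frac N2\,\frac{\ln R}{\ln(1/p)},\qquad R=\frac M{2\varepsilon}.\tag{11}$$

Suppose that $R\ge N$, and let $\delta$ be as in (7). Then $1/\delta=8N^2R^2\le R^7$. For any integer $m\ge1$, the choice $p=\delta^{1/m}$ gives $\tau(\delta)=m$, and (11) is at least $N\tau(\delta)/14$. So (7) is sharp apart from its logarithm. We do not know whether that logarithm can be removed in general.

If instead $p=1-2\theta$ with $\theta\le1/4$, then (5) holds for every $\kappa$, and (11) is at least $N(8\theta)^{-1}\ln R$. So (6) is sharp up to an absolute constant when $\theta\le1/4$ and $\varepsilon\le\min\{M/4,1/\kappa\}$.

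## III. A Gauss-Seidel Method Under the Exponential Drift Condition.

Along with the upper bound $Y$ we keep an approximate lower bound $Z$. A state is updated only if the update closes a fraction $\theta$ of the gap between them. Exponential weights are also central in [10], [11], and [11] also steers its computation by the gap between two vectors. Here the hypothesis (5) concerns only the solution and one optimal policy.

Let $t^*$ be as in (6), and put

$$\gamma=\varepsilon/(2t^*),\qquad\psi_t(c)=M2^{-t}e^{\kappa c}.$$

Let $\xi_t(y)$ be the root $\xi$ of

$$\xi+\psi_t(\xi-t\gamma)=y.\tag{12}$$

The root exists and is unique, since the left side increases continuously from $-\infty$ to $\infty$.

**Procedure A.** Start with $Y_i=M$ and $Z_i=0$. For $t=0,\dots,t^*-1$, carry out the following stage.

1. As long as some $i$ satisfies both $Y_i-Z_i>\gamma$ and $Y_i-T_i(Y)>\theta(Y_i-Z_i)$, choose one and set $Y_i\leftarrow T_i(Y)$.
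2. Set $Z_i\leftarrow\max\{Z_i,\xi_{t+1}(Y_i)\}$ for all $i$.

**Theorem 1.** *Assume (1) and (5). Then Procedure A updates each $Y_i$ at most $1+\theta^{-1}\ln(2t^*M/\varepsilon)$ times, and ends with $C\le Y\le C+\varepsilon$.*

**Remark.** Step 2 need not be executed for every state at every stage. Since $\xi_t(y)$ increases with $t$, the current $Z_i$ can be recovered from $Y_i$ and from the stage and the value of $Z_i$ at the last update of $i$. If $R_i=Y_i-T_i(Y)>0$, the inequality $Y_i-\xi_t(Y_i)<R_i/\theta$ is equivalent to

$$\psi_t(Y_i-R_i/\theta-t\gamma)<R_i/\theta.$$

This is linear in $t$ after taking logarithms. So each state can be filed under the first stage at which it may be updated, and refiled only when $R_i$ changes. A state with $Y_i-Z_i\le\gamma$ is discarded permanently.

**Proof.** The gap $Y_i-Z_i$ starts at $M$ and never increases. An update of $i$ occurs only while the gap exceeds $\gamma$, and leaves at most $1-\theta$ times the previous gap. This gives the count, and shows that each stage ends.

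We show that, at the beginning of stage $t$,

$$Z_i\le C_i+t\gamma,\qquad Y_i-Z_i\le\psi_t(C_i).\tag{13}$$

This holds for $t=0$. Assume it for $t$. Step 1 preserves both inequalities. At the end of step 1, put $z_i=(Y_i-C_i-(t+1)\gamma)^+$. If $Y_i-Z_i\le\gamma$, then $z_i=0$. Otherwise $Y_i\le T_i(Y)+\theta\psi_t(C_i)$. In both cases, by (2),

$$z_i\le(Pz)_i+\theta\psi_t(C_i).$$

Let $\mu=\max_iz_i/\psi_t(C_i)$. By (5), $\mu\le(1-2\theta)\mu+\theta$, so $\mu\le1/2$. Thus

$$Y_i\le C_i+(t+1)\gamma+\psi_{t+1}(C_i).$$

Comparison with (12) shows that $\xi=\xi_{t+1}(Y_i)$ is at most $C_i+(t+1)\gamma$. Hence also

$$Y_i-\xi=\psi_{t+1}(\xi-(t+1)\gamma)\le\psi_{t+1}(C_i).$$

So (13) holds for $t+1$ after step 2. On completion of the last stage, (13) yields $Y_i-C_i\le t^*\gamma+\psi_{t^*}(M)\le\varepsilon$. The inequality $Y\ge C$ holds throughout. Q.E.D.

## IV. A Gauss-Seidel Method for the General Problem.

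Without (5) there is no preferred scale of cost, and the procedure must treat all scales alike. We let a level $\ell$ rise from $0$ to $2M$. A state is updated when its signed distance from the level would otherwise become out of date by a fixed fraction, whether because the level has risen or because $T_i(Y)$ has fallen. The rising level comes from Dijkstra's method and its descendants. Postponing a correction until a quantity has changed by a fixed factor is a familiar device in dynamic shortest path algorithms; see, for example, [13].

Given an integer $m\ge1$, put

$$\eta=\varepsilon/N,\qquad\alpha=1/(7m+1).$$

Let $\ell_i$ denote the level at which state $i$ was last updated. Its residual and its *due level* are

$$R_i=(Y_i-T_i(Y))^+,\qquad d_i=\ell_i+\alpha(|Y_i-\ell_i|+\eta)-R_i.\tag{14}$$

**Procedure B.** Start with $Y_i=M$ and $\ell_i=\ell=0$. Repeat the following steps.

1. Choose a state $i$ with the least $d_i$. If $d_i>2M$, stop.
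2. Set $\ell\leftarrow\max\{\ell,d_i\}$. Then set $Y_i\leftarrow\min\{Y_i,T_i(Y)\}$ and $\ell_i\leftarrow\ell$.

**Theorem 2.** *Assume (1), and let $\delta=\varepsilon^2/(2N^2M^2)$. For every integer $m\ge1$, Procedure B stops after at most*

$$18\,m\ln(3NM/\varepsilon)\tag{15}$$

*updates of each state, with $Y\ge C$. If $m\ge\tau(\delta)$ for some policy attaining the minima in $T(C)$, then the final vector satisfies*

$$C_i\le Y_i\le C_i+\varepsilon,\qquad i=1,\dots,N.\tag{16}$$

**Remark.** The selection of states is inexpensive. Let $U$ be finite, and let $E$ be the number of triples $(i,u,j)$, with $j\ge0$, for which $p_{ij}(u)>0$. A sweep costs $O(E)$ operations. Store the sums $K(i,u)+\sum_jp_{ij}(u)Y_j$. An update of $j$ affects only the sums with $p_{ij}(u)>0$, and can only lower them. So $T_i(Y)$ and $d_i$ are corrected in constant time per affected sum, and $d_i$ does not increase for $i\ne j$. A Fibonacci heap [14] inserts or lowers a key in constant amortized time, and removes the least key in amortized time $O(\ln N)$. The whole procedure thus takes

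$$O\big((E+N\ln N)\,m\ln(3NM/\varepsilon)\big)$$

arithmetic operations and comparisons.

**Remark.** If $K\ge K_0>0$ and $\tau=\tau(\delta)$ is finite, then $\tau$ need not be known. Run the procedure with $m=1,2,4,\dots$, until its output satisfies $Y-T(Y)\le\varepsilon$. Since $T(Y)\ge C$, the test is passed once $m\ge\tau$. The total is at most $72\tau\ln(3NM/\varepsilon)$ updates per state. Whenever the test is passed,

$$(I-P)(Y-C)\le\varepsilon\le(\varepsilon/K_0)(I-P)C.$$

As $(I-P)^{-1}=\sum P^n\ge0$, the output satisfies $C\le Y\le(1+\varepsilon/K_0)C$.

**Proof.** The vector $Y$ never increases, and $C\le Y\le M$ throughout. Put $D_i=Y_i-\ell_i$, so that $-2M\le D_i\le M$. When $i$ is updated, the new level is at least $d_i$. By (14), $D_i$ then falls by at least $\alpha(|D_i|+\eta)$. Let

$$G(D)=\int_0^D\frac{dy}{|y|+\eta}.$$

On the interval of length $\alpha(|D_i|+\eta)$ just below $D_i$, we have $|y|+\eta\le(1+\alpha)(|D_i|+\eta)$. So each update lowers $G(D_i)$ by at least $\alpha/(1+\alpha)=1/(7m+2)$. Since $G(M)-G(-2M)\le2\ln(3M/\eta)$, the bound (15) follows.

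The proof of (16) uses two lemmas. For $0\le\ell\le2M$, let $Y(\ell)$ be the vector after all the updates made at levels not exceeding $\ell$. It is non-increasing in $\ell$, and $Y(2M)$ is the output.

**Lemma 2.** *Let $0\le\ell\le2M$, and put $r=(|Y_i(\ell)-\ell|+\eta)/(7m)$. Then*

$$Y_i(\ell)\le T_i(Y(\ell))+r,\tag{17}$$

$$Y_i(\ell)\le T_i(Y(\ell'))\qquad\text{if }0\le\ell'\le\ell-r.\tag{18}$$

**Proof of Lemma 2.** Consider the moment when all the updates at levels not exceeding $\ell$ have been made. Then $d_i>\ell$, for otherwise there would be another such update. Hence

$$R_i+(\ell-\ell_i)<\rho,\qquad\text{where }\rho=\alpha(|Y_i-\ell_i|+\eta).$$

Both terms on the left are non-negative. It follows that $\rho\le\alpha(|Y_i-\ell|+\eta)+\alpha\rho$, that is, $\rho\le r$. The inequality $R_i<r$ gives (17).

Also $\ell_i>\ell-r\ge\ell'\ge0$. So state $i$ has been updated at a level above $\ell'$. The vector used in that update was at most $Y(\ell')$, and (18) follows from the monotonicity of $T$. Q.E.D.

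Inequality (17) has an error term but stays at the same level. Inequality (18) has no error term, but passes to a lower level, by an amount which depends on the unknown error in $Y_i$. In the next lemma, (17) gives a rough bound on that error, and the rough bound permits $m$ successive uses of (18).

**Lemma 3.** *Let $s\ge0$, $c\ge0$, $w\ge\eta$ and $c+w\le2M$. Put $z_j(\ell)=(Y_j(\ell)-C_j-s)^+$. Let $W$ be a set of states on which $|C_j+s-c|\le3w$. Let $v^0,\dots,v^m$ be non-negative vectors such that*

$$v^n_j\ge(Pv^{n+1})_j\qquad\text{if }j\in W\text{ and }n<m,\tag{19}$$

$$v^n_j\ge z_j(c)\qquad\text{if }j\notin W\text{ or }n=m.\tag{20}$$

*Then $z(c+w)\le2v^0$.*

**Proof of Lemma 3.** Let $j\in W$ and $c\le\ell\le c+w$, and suppose that $z_j(\ell)>0$. Then $Y_j(\ell)=C_j+s+z_j(\ell)$. So the number $r$ of Lemma 2, for state $j$, satisfies

$$r\le\frac{z_j(\ell)+5w}{7m}.\tag{21}$$

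Put $\beta=(1-1/(7m))^{-1}$. By (17), (21) and (2),

$$z_j(c)+5w\le\beta\,[(Pz(c))_j+5w],\qquad j\in W.\tag{22}$$

This also holds, trivially, if $z_j(c)=0$. We deduce that, for all $j$ and $0\le n\le m$,

$$z_j(c)+5w\le\beta^{m-n}(v^n_j+5w).\tag{23}$$

For $n=m$, or $j\notin W$, this follows from (20). Suppose it holds for $n+1$, and let $j\in W$. Since the row sums of $P$ are at most one,

$$(Pz(c))_j\le\beta^{m-n-1}(Pv^{n+1})_j+5w(\beta^{m-n-1}-1).$$

Now (19) and (22) give (23) for $n$.

By Bernoulli's inequality, $\beta^m\le7/6$. Thus (23) gives $z_j(c)\le\frac76v^n_j+\frac56w$. If $z_j(c)>2w$, the last term is less than $\frac5{12}z_j(c)$. Therefore, for all $j$ and $n$,

$$z_j(c)>2w\quad\text{implies}\quad z_j(c)\le2v^n_j.\tag{24}$$

Next put $c_n=c+w(m-n)/m$. We prove $z(c_n)\le2v^n$ by downward induction on $n$. Note that $z(c_n)\le z(c)$. If $n=m$ or $j\notin W$, the inequality for component $j$ follows from (20). If $z_j(c_n)>2w$, it follows from (24). If $z_j(c_n)=0$, there is nothing to prove.

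In the remaining case, $n<m$, $j\in W$ and $0<z_j(c_n)\le2w$. Then (21) gives $r\le w/m=c_n-c_{n+1}$. By (18), $Y_j(c_n)\le T_j(Y(c_{n+1}))$. Hence (2), the induction hypothesis and (19) give

$$z_j(c_n)\le(Pz(c_{n+1}))_j\le2(Pv^{n+1})_j\le2v^n_j.$$

The case $n=0$ is the assertion. Q.E.D.

We return to the proof of (16). Define

$$s_i=\eta\,(1+\#\{j\ge1:C_j<C_i\}),$$

$$q_i(b)=\Pr\nolimits_i\{X_n\ne0\text{ and }C_{X_n}>b\text{ for some }n\ge0\}.$$

Then $\eta\le s_i\le\varepsilon$, and $s_j\le s_i-\eta$ whenever $C_j<C_i$. The function $q_i(b)$ is non-increasing in $b$. We shall show that, for every $i$ and every $w\ge\eta$ with $C_i+s_i+w\le2M$,

$$Y_i(C_i+s_i+w)\le C_i+s_i+\frac{M^2}{w}\,q_i(C_i+2w).\tag{25}$$

The proof is by induction on the states in order of increasing cost. Fix $i$ and $w$. Assume (25), for all admissible values of its parameter $w$, at every state $j\ge1$ with $C_j<C_i$. There may be no such state. Put

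$$s=s_i-\eta,\qquad c=C_i+s_i,\qquad b=C_i+2w,\qquad W=\{j\ge1:C_i-2w<C_j\le b\}.$$

On $W$ we have $|C_j+s-c|=|C_j-C_i-\eta|\le3w$. Define $z$ as in Lemma 3. Always $z_j(c)\le M$.

If $C_j<C_i$, apply (25) to state $j$ with $w'=c-C_j-s_j$. This is admissible, since $w'\ge C_i-C_j+\eta$ and $C_j+s_j+w'=c\le2M$. As $s_j\le s$ and $C_j+2w'\ge2C_i-C_j$, we obtain

$$z_j(c)\le\frac{M^2}{C_i-C_j+\eta}\,q_j(2C_i-C_j)\qquad\text{if }C_j<C_i.\tag{26}$$

Let

$$f^n_j=\Pr\nolimits_j\{X_t\ne0\text{ and }C_{X_t}\ge C_i\text{ for some }t\ge n\},$$

and set

$$v^n_j=\frac{M^2}{2w}\,q_j(b)+\frac{M^2}{\eta}\,f^{m-n}_j.$$

The Markov property gives $f^{n+1}=Pf^n$. It also gives $q_j(b)=(Pq(b))_j$ when $C_j\le b$. So (19) holds. To check (20), we distinguish four cases.

1. Let $C_j>b$. Then $q_j(b)=1$ and $2w<M$. Thus $v^n_j\ge M\ge z_j(c)$.
2. Let $C_j\le C_i-2w$. Then $2C_i-C_j\ge b$, and (26) gives $z_j(c)\le M^2q_j(b)/(2w)\le v^n_j$.
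3. Let $n=m$ and $C_j\ge C_i$. Then $f^0_j=1$, and $v^m_j\ge M^2/\eta\ge M\ge z_j(c)$.
4. Let $n=m$ and $C_j<C_i$. Then $q_j(2C_i-C_j)\le f^0_j$, and (26) gives $z_j(c)\le M^2f^0_j/\eta\le v^m_j$.

Lemma 3 therefore applies. Since $m\ge\tau(\delta)$, we have $f^m_i\le\delta=\eta^2/(2M^2)$. Hence

$$z_i(c+w)\le2v^0_i\le\frac{M^2}{w}\,q_i(b)+\eta.$$

As $s+\eta=s_i$, this gives (25) for state $i$, and the induction is complete.

Finally take $w=M/2$ in (25). This is admissible, because $\eta\le M/2$ and $C_i+s_i+M/2\le2M$. No state has cost greater than $C_i+M$, so $q_i(C_i+M)=0$. Therefore

$$Y_i(2M)\le Y_i(C_i+s_i+M/2)\le C_i+s_i\le C_i+\varepsilon.$$

Q.E.D.
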